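\documentclass[a4paper]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}[1]{\textnormal{\textsc{#1}}}
\newcommand{\fld}[1]{\mathit{#1}}
\newcommand{\up}{\fld{up}}
\newcommand{\carry}{\fld{carry}}
\newcommand{\trail}{\fld{trail}}
\newcommand{\permit}{\fld{permit}}
\newcommand{\held}{\fld{held}}
\newcommand{\rt}{\fld{root}}
\newcommand{\Main}{\fld{Main}}
\newcommand{\Pool}{\fld{Pool}}

\title{Differentiated nonblocking for every $k$:\\
a wait-free queue with logarithmic steps and linear space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
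\maketitle

\begin{abstract}
We give a deterministic linearizable queue for $n$ processes with identifiers
$1,\dots,n$ in which every operation takes $O(\log n)$ steps in the worst case.
It uses $O(n+q)$ words of shared memory, where $q$ is the largest length that
the queue reaches, and needs no memory allocator or garbage collector.
It applies read, write and compare\&swap to words that hold an item or a constant
number of counters. This strengthens the differentiated 2-nonblocking guarantee
of Chan, Chi, Hadzilacos and Toueg to wait-freedom, and improves both the steps and
the space of the polylogarithmic queues of Naderibeni and Ruppert.
The step bound matches a known lower bound. We prove that, when an item fills a
constant fraction of a word, $\Omega(n+q)$ words are necessary even for
deterministic differentiated 2-nonblocking queues.
\end{abstract}

\section{Introduction}

We present a wait-free queue algorithm, prove that it takes logarithmically many
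steps and linear space, and show that a much weaker progress requirement already
forces linear space. We begin with the earlier work that motivates these results.

\subsection{Background}

A non-blocking queue may serve its enqueuers forever and never answer a dequeuer.
To exclude this, Chan, Chi, Hadzilacos and Toueg~\cite{CCHT} defined
\emph{differentiated $k$-nonblocking} ($k$-DNB) progress: an operation may starve
only if $k$ processes keep completing operations of the same type. They observed that
the queue of Michael and Scott~\cite{MS} is 1-DNB, and their main theorem gives a
linearizable 2-DNB queue from registers and compare\&swap (CAS).
That theorem allows all but two enqueuers and two dequeuers to starve, and
bounds neither steps nor memory.

The reason to settle for a small $k$ is the cost of helping. Wait-free queues
such as that of Kogan and Petrank~\cite{KP11} and the bounded-memory queue of
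Nikolaev and Ravindran~\cite{wCQ} take $\Omega(n)$ steps per operation in the worst case.
Hadzilacos, Thiessen and Toueg~\cite{HTT} recently used a generalized CAS to obtain a
universal construction whose space is linear in the number of participants, even if
that number is unknown; its step bound is linear in the contention.

Naderibeni and Ruppert~\cite{NR} gave the first CAS-based queue with polylogarithmic
step complexity, and theirs are the best published bounds that we know for such queues
(Table~\ref{tab}). Asbell and Ruppert~\cite{AR} extended the method to deques.
For the simpler fetch\&increment object, Ellen and Woelfel~\cite{EW} achieved
$O(\log n)$ steps. These algorithms keep a history at each vertex of a tree, from which
slow processes reconstruct their responses. The histories must either grow forever or
be pruned, and in~\cite{NR} pruning raises the step bound and makes it amortized.

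\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Queue & Progress & Steps per operation & Shared words\\ \hline
\cite{CCHT} & 2-DNB & unbounded & not reclaimed\\
\cite{NR} & wait-free & $O(\log n)$ enq., $O(\log^2 n+\log q)$ deq. & unbounded\\
\cite{NR} & wait-free & $O(\log n\,\log(n+q))$ amortized & $O(nq+n^3\log n)$\\
This paper & wait-free & $O(\log n)$ & $O(n+q)$\\ \hline
\end{tabular}
\caption{Queues for $n$ processes with maximum length $q$. The third row assumes a garbage collector.}
\label{tab}
\end{table}

\subsection{A new queue algorithm}

Our main result is the following. Here $M$ is the number of operations invoked.

\begin{theorem}\label{main}
For every $n\ge2$ there is a deterministic linearizable queue for processes
$1,\dots,n$, using read, write and CAS on words that hold one item or
$O(\log(n+M))$ bits, such that:
\begin{enumerate}
\item[(a)] Every operation takes $O(\log n)$ steps. In particular, the queue is
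wait-free, and hence $k$-DNB for every $k$.
\item[(b)] Every execution has a linearization such that, if the queue never holds
more than $q$ items in it, then the execution accesses only the first $O(n+q)$ words
of shared memory. The algorithm is not given $q$.
\end{enumerate}
\end{theorem}

Both bounds include all memory management and hold however many processes crash.
Appendix~\ref{variants} obtains the same bounds for stacks and deques. It also gives a
variant of the queue that takes $O(1)$ amortized steps in executions without concurrency.

Some features of~\cite{CCHT} are lost. As in~\cite{NR}, processes know $n$ and have
identifiers, and enqueuers and dequeuers help each other. Our counters grow with $M$,
as do those of~\cite{NR}. We apply CAS to words with several fields, as~\cite{CCHT}
does, so our words are a constant factor wider than those of~\cite{NR}.
Each process also uses $O(\log n)$ private words. The constants are large, and we make
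no claim about performance in practice.

\subsection{Matching lower bounds}

A queue holding $n$ items solves the wake-up problem with one dequeue per process, so
some operation needs $\Omega(\log n)$ steps~\cite{Jay,JTB}.
In Section~\ref{lower} we prove that a deterministic 2-DNB queue of $b$-bit items needs
$(n-1)(b-1)+qb$ bits of shared memory, for every $q\ge2$. So Theorem~\ref{main} is
optimal in both measures when an item fills a constant fraction of a word.
By contrast, a non-blocking queue of at most two items fits in a single CAS word of $O(b)$ bits.

Linear space bounds were known under other hypotheses: Fich, Hendler and
Shavit~\cite{FHS} assume wait-freedom, and Aksenov et al.~\cite{AKKP} bound the overhead
of bounded queues that dedicate a location to each item. Our bound assumes only 2-DNB
progress and allows any encoding. Its adversary is in the spirit of the proof that
wait-free queues need helping~\cite{CPT}.

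\subsection{The help mechanism and fairness}

As in~\cite{ADT,JP,NR}, requests are combined on their way up a binary tree with one leaf
per process. We combine only groups \emph{of equal size}, so every group is a binomial
tree~\cite{Vui} built from the requests themselves. At the top, a group of $2^r$ dequeuers
is paired with a group of $2^r$ items. Such a pair can be cut into two independent pairs
in $O(1)$ steps. A dequeuer cuts until it is alone with its item, and then leaves with
its memory. No history is needed.

The difficulty is that combining groups is binary addition. Propagating all carries at
every vertex would cost $\Theta(\log^2 n)$ steps per operation. We therefore keep a
redundant counter at each vertex, in the spirit of~\cite{CK}, but let its digits run
asynchronously. A process follows only the group that contains its request. Whenever it
admits groups to a digit, it also services two digits chosen by a fixed schedule.
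The key fact, Lemma~\ref{mass}, is that every digit then stays bounded by a constant in
every execution.

Two other ingredients are adapted from earlier work: letting many helpers execute one
piece of code exactly once~\cite{Bar,BBW}, and keeping free memory in a second
queue~\cite{SCQ}. The latter lets us avoid a separate allocator; the constant-time
allocator of~\cite{BW}, for example, has $\Theta(n^2)$ overhead.

Chan et al.\ call a queue \emph{fair} if processes complete operations in proportion to
their speeds, and they evaluate fairness experimentally. A worst-case step bound gives
fairness under every schedule, simply by padding. With our queue, the padded operations
still take $O(\log n)$ steps (Corollary~\ref{fair}).

\section{Model sketch}

There are $n$ asynchronous deterministic processes, any of which may crash. Shared memory
is an array of words with addresses $1,2,\dots$ and fixed initial contents. A \emph{step}
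is a read, write or CAS on one word. Implementations must be linearizable~\cite{HW}.
A dequeue on an empty queue returns $\bot$. An operation \emph{starves} if its process
takes infinitely many steps in it, and an implementation is \emph{wait-free} if no
operation ever starves.

\begin{definition}[\cite{CCHT}]
An implementation is $k$-DNB if, in every execution in which an operation starves, there
are at least $k$ processes that each complete infinitely many operations of its type.
\end{definition}

In Section~\ref{algo} we round $n$ up so that $n=2^L$ with $L\ge1$. For $j\ge1$,
$\nu(j)$ is the largest $e$ such that $2^e$ divides $j$.

\section{A wait-free algorithm for a shared queue}\label{algo}

\subsection{Description of the algorithm}

\noindent\textbf{Versioned words.}\enspace
Every word, except those that hold items, has a version number. It is changed only by a
\emph{versioned CAS}: a CAS whose expected value was earlier read from that word and whose
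new value has a larger version. An assignment to such a word stands for a read followed
by one versioned CAS. It acts as an atomic write: if the CAS fails, another assignment
succeeded since the read, and we order the failed one just before it.
A counter that is only incremented by CAS serves as its own version.

\medskip\noindent\textbf{Agents.}\enspace
An \emph{agent} is a deterministic program with $O(1)$ integer registers that executes an
infinite sequence of \emph{rounds}. Each of its \emph{moves} is a read, or a versioned CAS
whose outcome it ignores. The state of an agent $A$, including its round number, is kept
in a versioned \emph{control word}. Agents are driven by two procedures.
\begin{itemize}
\item $\pr{Tick}(A)$ reads the control word, performs the move that this state prescribes,
and tries once to install the resulting state by a versioned CAS.
\item $\pr{Run}(A)$ reads the round number $k$ of $A$, and calls $\pr{Tick}(A)$ until the
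round number is at least $k+2$.
\end{itemize}
Lemma~\ref{agents} will let us treat agents as additional processes.

\medskip\noindent\textbf{The enqueue and dequeue operations.}\enspace
Items are kept in \emph{records} of $O(1)$ words each. Records $1,2,\dots$ are laid out
consecutively after a static area. We build a \emph{record queue}, which allocates
nothing: $\pr{Put}(y)$ appends a record $y$ that belongs to the caller, and $\pr{Take}()$
removes the first record and gives it to the caller. The $c$-th $\pr{Take}$ that finds the
record queue empty returns the number $c$.

The queue consists of two initially empty record queues (Algorithm~\ref{alg1}).
$\Main$ holds the items, and $\Pool$ holds free records. When $\Pool$ is empty, the number
that it returns names a record that has never been used.
We now describe one record queue.

\medskip\noindent\textbf{Tokens and bundles.}\enspace
Each process $p$ numbers all its calls of $\pr{Put}$ and $\pr{Take}$, on both record
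queues, by $s=1,2,\dots$. Call $s$ has \emph{identifier} $(p,s)$ and \emph{token}
$(y,(p,s))$. Here $y$ is the argument of the $\pr{Put}$ or, for a $\pr{Take}$, a static
record $R_p$. A field of a token means that field of its record.

A \emph{bundle of rank $r$} is a sequence of $2^r$ tokens stored as a binomial tree.
It is named by its first token, which is the root of that tree. For bundles $x,y$ of equal
rank, $\pr{Link}(x,y)$ appends $y$ to $x$ by
\[
\fld{sibling}(y):=\fld{child}(x);\qquad \fld{child}(x):=y;\qquad \fld{parent}(y):=x.
\]
For a bundle $x$ of positive rank, $\pr{Split}(x)$ detaches and returns its second half by
\[
y:=\fld{child}(x);\qquad \fld{child}(x):=\fld{sibling}(y);\qquad \textbf{return } y.
\]
Whoever has a bundle knows its rank, so these fields need no initialization.

\medskip\noindent\textbf{The networks.}\enspace
A record queue has one \emph{network} for $\pr{Put}$ tokens and another for $\pr{Take}$
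tokens. Both lead to one agent, the \emph{coordinator}. A network is based on a complete
binary tree with a leaf $\ell_p$ for each process $p$. Let $h(v)$ be the height of vertex
$v$, with leaves at height $0$. For each internal vertex $v$ and each $0\le r\le h(v)$
there is an agent, called \emph{cell} $(v,r)$, and a counter $\permit(v,r)$, initially $1$.
Bundles travel through the following channels.
\begin{itemize}
\item $\up(v,r)$ takes bundles of rank $r$ from cell $(v,r)$ to cell $(u,r)$, where $u$ is
the parent of $v$, or to the coordinator if $v=\rt$. A leaf $\ell_p$ has only the channel
$\up(\ell_p,0)$, whose sender is $p$.
\item $\carry(v,r)$, for $r<h(v)$, takes bundles of rank $r+1$ from cell $(v,r)$ to cell $(v,r+1)$.
\end{itemize}
A channel has one sender and one receiver. It consists of a circular buffer of $43$ slots
and two counters. To \emph{send}, the sender writes the next slot and then increments its
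counter. To \emph{receive} from a nonempty channel, the receiver reads the next slot and
then increments its counter. Each action takes effect at the increment.

A cell pairs up the bundles that it receives and sends the pairs to the next rank
(Algorithm~\ref{alg2}). It sends a leftover bundle upward if there is room, and otherwise
holds it. It \emph{imports} bundles from the children of its vertex only when its permit
has changed. Permits are changed by $\pr{Pull}$, which first runs up to two cells of the
same vertex (line~\ref{service}). The $\trail$ field lets a process find its bundle:
it names the last cell that accepted a bundle led by this token, or the token to which
that bundle was linked.

\begin{algorithm}[tp]
\caption{The queue (code for process $p$; $s$ is the number of its current \pr{Put} or \pr{Take})}
\label{alg1}
\begin{algorithmic}[1]
\Procedure{Enqueue}{$a$}
 \State $y:=\Pool.\pr{Take}()$; \textbf{if} $y$ is a number $c$ \textbf{then} $y:=$ record $c$
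 \State $\fld{item}(y):=a$; \ $\Main.\pr{Put}(y)$
\EndProcedure
\Procedure{Dequeue}{}
 \State $y:=\Main.\pr{Take}()$; \textbf{if} $y$ is a number \textbf{then return} $\bot$
 \State $a:=\fld{item}(y)$; \ $\Pool.\pr{Put}(y)$; \ \textbf{return} $a$
\EndProcedure
\Statex
\Procedure{Put}{$y$}
 \State $\pr{Submit}(y)$ in the \pr{Put} network
\EndProcedure
\Procedure{Take}{}
 \State $x_0:=\pr{Submit}(R_p)$ in the \pr{Take} network; \ $m:=0$
 \Loop
  \State $y:=\fld{parent}(x_m)$
  \State \textbf{if} $x_m$ is served \textbf{then} exit the loop
  \State $m:=m+1$; \ $x_m:=y$
 \EndLoop
 \For{$i:=m$ \textbf{downto} $1$}
  \State \textbf{while} $x_{i-1}$ is not served \textbf{do} \pr{Tick}(the distributor of the process of $x_i$)
 \EndFor
 \State \textbf{while} the first field of $\fld{result}_p$ is not $s$ \textbf{do} \pr{Tick}(the distributor of $p$)
 \State \textbf{return} the record or number in $\fld{result}_p$
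\EndProcedure
\Statex
\Procedure{Submit}{$y$}
 \State $\fld{id}(y):=(p,s)$; \ $x_0:=(y,(p,s))$; \ $x:=x_0$
 \State send $x$ on $\up(\ell_p,0)$; \ $\pr{Pull}(\ell_p,0)$
 \Loop
  \State $t:=\trail(x)$
  \State \textbf{if} $\fld{id}(x)$ is not the identifier of $x$ \textbf{then} exit the loop
  \State \textbf{if} $t$ is a cell of $\rt$ \textbf{then} exit the loop
  \If{$t$ is a token} $x:=t$
  \Else
   \State $(v,r):=t$; \ $\pr{Flush}(v,r)$
   \State \textbf{if} $r<h(v)$ \textbf{then} $\pr{Run}(v,r+1)$
  \EndIf
 \EndLoop
 \State \pr{Run}(coordinator); \ \textbf{return} $x_0$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[tp]
\caption{The cells, the \pr{Pull} and \pr{Flush} procedures, and the distributors}
\label{alg2}
\begin{algorithmic}[1]
\Procedure{Round of cell}{$v,r$}\Comment{registers: $\fld{seen}$, initially $1$; $\held$, initially none}
 \State $j:=\permit(v,r)$
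 \If{$j\ne\fld{seen}$}
  \State $\fld{seen}:=j$
  \For{each child $v'$ of $v$ such that $\up(v',r)$ exists and is nonempty}
   \State receive one bundle $x$ from it; \ $\pr{Accept}(x)$
  \EndFor
 \EndIf
 \If{$r>0$}
  \State read how many bundles are in $\carry(v,r-1)$; receive and \pr{Accept} that many, one by one
 \EndIf
 \If{$\held\ne$ none and $\up(v,r)$ is empty}
  \State send $\held$ on $\up(v,r)$; \ $\held:=$ none
 \EndIf
\EndProcedure
\Procedure{Accept}{$x$}\Comment{executed by cell $(v,r)$}
 \State $\trail(x):=(v,r)$
 \If{$\held=$ none} $\held:=x$
 \Else
  \State $\pr{Link}(\held,x)$; \ $\trail(x):=\held$; \ send $\held$ on $\carry(v,r)$; \ $\held:=$ none
 \EndIf
\EndProcedure
\Statex
\Procedure{Pull}{$v,r$}
 \If{$v=\rt$}\Comment{only the coordinator makes this call}
  \State \textbf{if} $\up(v,r)$ is nonempty \textbf{then} receive one bundle from it
 \Else
  \State $u:=$ the parent of $v$; \ $j:=\permit(u,r)$
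  \State \textbf{for} $d\in\{2\nu(j),\,2\nu(j)+1\}$ with $r+d\le h(u)$ \textbf{do} $\pr{Run}(u,r+d)$\label{service}
  \State $\pr{CAS}(\permit(u,r),j,j+1)$; \ $\pr{Run}(u,r)$
 \EndIf
\EndProcedure
\Procedure{Flush}{$v,r$}
 \State $\pr{Run}(v,r)$; \ $\pr{Pull}(v,r)$; \ $\pr{Run}(v,r)$; \ $\pr{Pull}(v,r)$
\EndProcedure
\Statex
\Procedure{Round of distributor}{$p$}\Comment{register: $\fld{last}$, initially $0$}
 \State $(s,g,r):=\fld{gift}_p$
 \If{$s>\fld{last}$}
  \State $\fld{last}:=s$
  \For{$i:=r-1$ \textbf{downto} $0$}
   \State $x':=\pr{Split}(R_p)$
   \State \textbf{if} $g$ is a bundle \textbf{then} $g':=\pr{Split}(g)$ \textbf{else} $g':=g+2^i$
   \State $\pr{Serve}(x',g',i)$
  \EndFor
  \State $\fld{result}_p:=(s,g)$
 \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{The distributors.}\enspace
A \emph{gift} $g$ of rank $r$ is a sequence of $2^r$ responses. It is either a bundle of
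$\pr{Put}$ tokens, or a number that stands for $g,g+1,\dots,g+2^r-1$.
Each process $p$ has an agent, its \emph{distributor}, and two words $\fld{gift}_p$ and
$\fld{result}_p$, initially zero. Let $x$ be a $\pr{Take}$ token with identifier $(p,s)$.
Then $\pr{Serve}(x,g,r)$ writes $(s,g,r)$ to $\fld{gift}_p$, and $x$ is \emph{served} if the
first field of $\fld{gift}_p$ is at least $s$. The distributor repeatedly halves both the
bundle led by $x$ and the gift, and passes on the second halves.

\medskip\noindent\textbf{The coordinator.}\enspace
The coordinator has $O(L)$ static words of working memory. It keeps the contents of the
record queue in a list of bundles, the \emph{store}, which is threaded through their
records. A round has four phases.
\begin{enumerate}
\item In each network, call $\pr{Flush}(\rt,r)$ for $r=0,1,\dots,L$, in this order.
Let $\beta$ be the number of $\pr{Take}$ tokens received.
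\item Append the $\pr{Put}$ tokens received to the store, in some order.
\item Let $e$ be the minimum of $\beta$ and the number of tokens in the store. Remove the
first $e$ tokens of the store as $O(L)$ gifts. Cut the next $\beta-e$ unused positive
integers into gifts of distinct ranks.
\item Rearrange the $\pr{Take}$ tokens into one bundle for each gift, of the same rank.
Then call $\pr{Serve}(x,g,r)$ for each such bundle $x$ and its gift $g$ of rank $r$.
\end{enumerate}
Phases 2--4 are sequential computations on bundles that no one else changes.
Appendix~\ref{sequential} gives their details and proves the following.

\begin{lemma}\label{seq}
If each execution of Phase 1 yields $O(L)$ bundles with at most $n$ tokens in total, then
Phases 2--4 can be done in $O(L)$ moves per round, changing bundles only by \pr{Link} and \pr{Split}.
\end{lemma}

\subsection{Proof of linearizability}

\begin{lemma}\label{agents}
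In every execution, each agent behaves as a process that performs each of its moves once,
atomically. Any $m+1$ successive calls of $\pr{Tick}(A)$ span at least $m$ moves of $A$.
Every completed $\pr{Run}(A)$ contains an entire round of $A$. If rounds of $A$ have at
most $m$ moves, then $\pr{Run}(A)$ takes $O(m)$ steps.
\end{lemma}

\begin{proof}
Consider one state in the control word of $A$. Every $\pr{Tick}$ that reads this state
performs its move after the state is installed. The $\pr{Tick}$ that replaces the state,
if any, performs the move before replacing it. If the move is a read, we keep the read of
that $\pr{Tick}$; the other reads affect nothing. If the move is a versioned CAS, we keep
its first attempt. From then on the version of the target exceeds the expected one, so all
other attempts fail. Thus each move takes effect once, while the control word holds the
state that prescribes it.

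A $\pr{Tick}$ either replaces the state that it read or finds it replaced. This gives both
bounds. A $\pr{Run}$ that first reads round number $k$ contains round $k+1$.

The only agents that drive other agents are the coordinators, which drive cells. Each step
of $\pr{Run}$ and $\pr{Tick}$ is a legal move. So we apply the argument first to the
coordinators and then, treating them as processes, to the other agents.
\end{proof}

Until Lemma~\ref{mass} we treat the channel buffers as unbounded. That lemma shows that no
channel ever holds more than $42$ bundles, so the circular buffers behave identically.

The remaining statements of this subsection are safety properties, and we prove them
together by induction on the length of the execution. We may therefore use
Lemma~\ref{submit} and Theorem~\ref{lin} for calls that have already returned.
With the code, this gives the following.

\begin{observation}\label{own}
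\begin{enumerate}
\item[(a)] Each process has at most one token that is in a network or was received in an
unfinished round of a coordinator. Hence such a round receives at most $n$ tokens,
cell $(v,h(v))$ never links, and every $\up$ channel holds at most one bundle.
\item[(b)] Each bundle is in exactly one place, and an agent writes only to records of
bundles that it has. A record is submitted again only after a coordinator has received its
previous token and all agents have finished writing to it on behalf of that token.
\end{enumerate}
\end{observation}

For (b), note that a $\pr{Take}$ of $p$ returns only after its distributor has separated
$R_p$ and the response from all other tokens and has made the last move of its round.
A response goes to just one $\pr{Take}$, and the caller of $\pr{Put}(y)$ does not write to
$y$ after sending it, except by driving agents.

\begin{lemma}\label{pull}
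When $\pr{Pull}(v,r)$ returns, every bundle sent on $\up(v,r)$ before the call has been
received and, if $v\ne\rt$, accepted.
\end{lemma}

\begin{proof}
The channel holds at most one bundle, so the case $v=\rt$ is immediate. Otherwise let $u$
and $j$ be as in the code. After the CAS, the permit exceeds $j$. Consider the first round
of $(u,r)$ that reads a permit greater than $j$. It starts after the call does, and it is
no later than the entire round contained in the final $\pr{Run}$. It finds
$\fld{seen}\le j$, so it imports. By its end, this round or an earlier one has received
and accepted the bundle.
\end{proof}

\begin{lemma}\label{flush}
Suppose that bundle $X$ was received by cell $(v,r)$, or sent on $\carry(v,r-1)$, before
a call of $\pr{Flush}(v,r)$. When the call returns, either
\begin{enumerate}
\item[(i)] $X$ has been received from $\up(v,r)$ and, if $v\ne\rt$, accepted; or
\item[(ii)] $X$ has been linked by $(v,r)$, and the result has been sent on $\carry(v,r)$.
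\end{enumerate}
\end{lemma}

\begin{proof}
After the first $\pr{Run}$, the cell has accepted $X$, so either (ii) holds or $X$ has
become its held bundle. While $X$ is held, no other bundle is sent on $\up(v,r)$.
By Lemma~\ref{pull}, after the first $\pr{Pull}$ this channel is empty for as long as $X$
is held. So by the end of the round contained in the second $\pr{Run}$, either (ii) holds
or $X$ has been sent on $\up(v,r)$. In the latter case the second $\pr{Pull}$ gives (i).
\end{proof}

\begin{lemma}\label{submit}
When $\pr{Submit}$ returns, its token has been received in a round of the coordinator that
has finished.
\end{lemma}

\begin{proof}
Throughout the loop, $x$ has been accepted by some cell, and $x$ either equals $x_0$ or has
been linked into a common bundle with $x_0$. This holds initially by Lemma~\ref{pull}.
If the test of $\fld{id}(x)$ passes, then the record had not been submitted again when
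$\trail(x)$ was read. So the value read was written for the token $x$, and the assignment
$x:=t$ preserves the invariant.

Bundles are not split inside a network. Thus at either exit from the loop, $x_0$ has been
received by some cell $(\rt,r_0)$; for the first exit we use Observation~\ref{own}(b).

Now take an entire coordinator round contained in the final $\pr{Run}$. For $r\ge r_0$, we
claim that when this round starts $\pr{Flush}(\rt,r)$ in the network of $x_0$, either the
coordinator has received $x_0$, or a bundle containing $x_0$ meets the hypothesis of
Lemma~\ref{flush} for $(\rt,r)$. This holds for $r_0$, and Lemma~\ref{flush} carries it
from $r$ to $r+1$. For $r=L$, case (ii) is impossible. So $x_0$ is received in this round
or an earlier one.
\end{proof}

\begin{theorem}\label{lin}
Each record queue is linearizable, and so is the queue of Algorithm~\ref{alg1}.
\end{theorem}

\begin{proof}
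At the end of each coordinator round, we linearize the calls whose tokens it received.
They have all been invoked, and by Lemma~\ref{submit} none has returned. The same lemma
shows that every completed call is linearized. We discard the remaining pending calls.

Within a round, the $\pr{Put}$ calls come first, in the order in which Phase 2 appends
them. To the $i$-th token of each bundle served in Phase 4 we assign the $i$-th response of
its gift. The $\pr{Take}$ calls that are assigned records come next, in the order of these
records in the store. Those that are assigned numbers come last, in increasing order.
Numbers are assigned only when the store has been emptied. By induction on the rounds,
this order and these responses obey the specification, and between rounds the store is
the state of the record queue.

A distributor pairs the second half of its bundle with the second half of its gift, and
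keeps the two first halves. By induction on the rank, a $\pr{Take}$ that returns gets its
assigned response.

Finally, we linearize each $\pr{Enqueue}$ and $\pr{Dequeue}$ at its call on $\Main$.
An item is written before its record is put in $\Main$. It is not overwritten until the
record is next taken from $\Pool$, and the dequeuer reads it before putting the record there.
\end{proof}

\subsection{Proof of liveness: the $O(\log n)$ step bound}

We first show that carries cannot accumulate, so that a round of a cell has constant
length. We then bound the loops of Algorithm~\ref{alg1}.

A token has \emph{level $r$ at $v$} from the time it is imported by $(v,r)$ or sent on
$\carry(v,r-1)$ until the time $(v,r)$ sends it. Let $\mu_k(t)$ be the number of tokens
whose level at $v$ is at most $k$ at time $t$, and let $\mu_{-1}=0$.

\begin{lemma}\label{mass}
For every internal vertex $v$, every $0\le k\le h(v)$ and every time $t$, we have
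$\mu_k(t)\le42\cdot2^k$. Hence no channel holds more than $42$ bundles.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $t_0$ be the start of the last round of $(v,k)$ that has
finished by time $t$, or the start of the execution if there is none. Then no round of
$(v,k)$ lies entirely in $I=(t_0,t]$.

Fix $0\le d\le k$ and let $P_d=2^{\lfloor d/2\rfloor+1}$. We claim that $\permit(v,k-d)$
is incremented at most $P_d$ times in $I$. Otherwise $P_d$ consecutive values are both
installed and replaced in $I$. One of them, say $j$, has $\nu(j)=\lfloor d/2\rfloor$, that
is, $d\in\{2\nu(j),2\nu(j)+1\}$. The $\pr{Pull}$ that replaced $j$ read it after $t_0$ and
completed $\pr{Run}(v,k)$ on line~\ref{service} before its CAS. So an entire round of
$(v,k)$ lies in $I$, a contradiction.

The rounds of $(v,k-d)$ that import read distinct permit values. Of those that import
during $I$, at most one read its permit before $I$. The others read values that the permit
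has during $I$, and there are at most $P_d+1$ such values. Each round imports at most two
bundles of $2^{k-d}$ tokens. So the number of tokens imported to levels at most $k$ during
$I$ is at most
\[
\sum_{d=0}^{k}2(P_d+2)\,2^{k-d}
\;\le\;2^k\Bigl(4\sum_{d\ge0}2^{-\lceil d/2\rceil}+4\sum_{d\ge0}2^{-d}\Bigr)
\;=\;2^k(12+8)\;=\;20\cdot2^k .
\]

Levels never decrease, so any other token counted by $\mu_k(t)$ had level at most $k$ at
time $t_0$. By induction, at most $\mu_{k-1}(t_0)\le21\cdot2^k$ of them had level less than
$k$. The round that starts at $t_0$ sends away every token that had level $k$ at $t_0$,
except for at most one held bundle of $2^k$ tokens. (If there is no such round, there were
no tokens at $t_0$.) Therefore $\mu_k(t)\le(20+21+1)\,2^k$.

Each bundle in $\carry(v,k-1)$ consists of $2^k$ tokens of level $k$, so there are at most
$42$ of them. The $\up$ channels are covered by Observation~\ref{own}(a).
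\end{proof}

\begin{corollary}\label{rounds}
Running a cell, $\pr{Pull}$ and $\pr{Flush}$ take $O(1)$ steps each. Running the
coordinator takes $O(L)$ steps.
\end{corollary}

\begin{proof}
A round of a cell accepts at most $44$ bundles, so the first statement follows from
Lemma~\ref{agents}. Phase 1 of the coordinator therefore has $O(L)$ moves, and it receives
at most $2(L+1)$ bundles from each network. Now apply Observation~\ref{own}(a) and
Lemmas~\ref{seq} and~\ref{agents}.
\end{proof}

\begin{lemma}\label{climb}
$\pr{Submit}$ takes $O(L)$ steps.
\end{lemma}

\begin{proof}
By Corollary~\ref{rounds} it suffices to show that the loop has $O(L)$ iterations.
The links followed by the assignments $x:=t$ were made by cells of strictly increasing
rank, so there are at most $L$ such iterations.

Every other iteration, except the last, reads a cell $(v,r)$ with $v\ne\rt$ from
$\trail(x)$. Call $h(v)+r\in[1,2L]$ the \emph{potential} of this cell. It grows by one along
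each channel between cells. Apply Lemma~\ref{flush} to the bundle led by $x$ that $(v,r)$
received. In case (i), a cell of the parent of $v$ has accepted it. In case (ii), either
$\trail(x)$ has become a token, or $x$ leads the linked bundle, which has been accepted by
$(v,r+1)$ when $\pr{Run}(v,r+1)$ returns. So the next iteration exits, follows a link, or
reads a cell of larger potential.

Following a link does not lower the potential of the next cell read, because the cell that
made the link had accepted both bundles. So there are at most $3L$ iterations of this kind.
\end{proof}

\begin{theorem}\label{steps}
Every $\pr{Enqueue}$ and $\pr{Dequeue}$ takes $O(\log n)$ steps.
\end{theorem}

\begin{proof}
By Lemma~\ref{climb}, it remains to bound the part of $\pr{Take}$ after $\pr{Submit}$.
Consider the binomial tree that contains $x_0$ when the coordinator serves it in Phase 4.
Let $\rho(x)\le L$ be the rank of the subtree rooted at token $x$. It strictly increases
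along $\fld{parent}$ pointers.

By Lemma~\ref{submit}, the root of this tree is already served. Splitting does not change
$\fld{parent}$ fields, and the record of an unserved token has not been reused. The first
loop follows a $\fld{parent}$ pointer only if it finds the token unserved \emph{after}
reading the pointer. So $x_0,\dots,x_m$ is a path in this tree, $m\le L$, and $x_m$ is served.

When $x_i$ is served, its distributor has finished with all earlier gifts, because the
earlier $\pr{Take}$ calls of its process have returned. The distributor starts on the new
gift within $O(1)$ moves. It then serves the children of $x_i$ in decreasing order of rank,
with $O(1)$ moves for each. By Lemma~\ref{agents}, the iteration for $i$ of the
\textbf{for} loop takes $O(1+\rho(x_i)-\rho(x_{i-1}))$ steps. Likewise the last loop takes
$O(1+\rho(x_0))$ steps. These bounds sum to $O(L)$.
\end{proof}

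\begin{corollary}\label{fair}
The algorithm is $k$-DNB for every $k$. Moreover, there is a $\tau=O(\log n)$ such that
every operation can be padded with reads to exactly $\tau$ steps. Then, under every
schedule, a process that takes $m$ steps completes exactly $\lfloor m/\tau\rfloor$ operations.
\end{corollary}

\subsection{Proof of the space bound}

\begin{theorem}\label{space}
If the queue never holds more than $q$ items in the linearization of Theorem~\ref{lin},
then only the first $O(n+q)$ words are accessed.
\end{theorem}

\begin{proof}
A network has $\sum_{h=1}^{L}(h+1)\,n/2^h\le3n$ cells. Each cell and each process accounts
for $O(1)$ static words, and each coordinator for $O(L)$. So the static area has $O(n)$ words.

Record $c$ is accessed only after some $\Pool.\pr{Take}$ returns the number $c$. At the
linearization point of that call, $\Pool$ is empty and records $1,\dots,c$ have all been
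handed out. Each of them is either in $\Main$, or was obtained by a linearized $\pr{Take}$
whose caller's next $\pr{Put}$ is not yet linearized. There are at most $q$ records of the
first kind, and at most one per process of the second. Hence $c\le q+n$.
\end{proof}

Agents never read items. Every word other than an item holds $O(1)$ integers, and each of
these is at most a constant times the sum of $n$ and the number of steps taken.
By Theorem~\ref{steps}, $O(\log(n+M))$ bits suffice. Together with
Theorems~\ref{lin}, \ref{steps} and~\ref{space}, this proves Theorem~\ref{main}.

\section{A space lower bound for 2-DNB queues}\label{lower}

A 2-DNB queue must sometimes remove an item on behalf of a dequeuer that has not seen it.
If that dequeuer then pauses, shared memory has to remember the item.

\begin{theorem}\label{lb}
Let $n,q,b\ge2$. Consider a deterministic linearizable 2-DNB queue of $b$-bit items for $n$
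processes that uses read, write and CAS on $w$-bit words. It has a finite execution, in
every linearization of which the queue holds at most $q$ items, that accesses an address
of at least
\[
\frac{(n-1)(b-1)+qb}{w}.
\]
\end{theorem}

\begin{proof}
Call the processes $p_1,\dots,p_{n-1}$ and $z$. By 2-DNB, a process that runs alone
completes its operation. We build a family of executions in stages $i=1,\dots,n-1$.
At the start of stage $i$, the processes $z,p_i,\dots,p_{n-1}$ are idle, and in every
linearization all operations invoked so far have taken effect and the queue is empty.

Stage $i$ begins with $z$ enqueuing a fixed item. An \emph{exchange} consists of $z$,
running alone, enqueuing an item $a$ and then dequeuing. We require $a$ to differ from the
item $a^-$ that $z$ enqueued last. The exchange is \emph{normal} if its dequeue returns
$a^-$. A \emph{play} is a sequence of normal exchanges, each followed by one step of a
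single dequeue of $p_i$. We let this dequeue respond immediately after its last step.
A play is \emph{safe} if every exchange that can follow it is normal.

Until the dequeue of $p_i$ takes effect, the queue is nonempty and exchanges are normal.
The first dequeue of $z$ linearized after it returns the item of its own exchange. Hence,
if a play is followed by an exchange that is not normal, then in every linearization $p_i$
has removed the last item enqueued in the play, and the queue is empty after that exchange.

The empty play is safe. After a safe play, $p_i$ has not responded, so each of the $2^b-1$
allowed items extends it to a longer play. If every safe play had a safe extension by one
item, we would obtain an infinite execution in which $p_i$ starves and only $z$ completes
infinitely many dequeues. This contradicts 2-DNB. So we can fix a safe play $\pi$ such
that no extension $\pi a$ is safe. For each allowed $a$, follow $\pi a$ by an exchange
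that is not normal.

The last step of $p_i$ in $\pi a$ is the same instruction for all $a$. If this step leaves
memory unchanged, delete it, together with any response that follows it; $z$ cannot tell
the difference. Otherwise the step is a write or a successful CAS, and its outcome does not
depend on $a$. So $p_i$ ends in one of two local states, and some $2^{b-1}$ values of $a$
lead to the same one. These are the branches of stage $i$. In branch $a$, the dequeue of
$p_i$ must return $a$. Process $p_i$ takes no further steps.

After the last stage, $z$ enqueues an arbitrary sequence of $q$ items. This gives
$2^{(n-1)(b-1)+qb}$ executions. During the stages the queue holds at most two items, so it
never holds more than $q$.

Any two of these executions end with different memory contents. If they first diverge at
stage $i$, then $p_i$ has the same state in both, but running alone it must return
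different items. If they differ only in the last $q$ items, then $p_1$ has the same state
in both. Running alone, it can finish its operation and dequeue $q$ more times, and it must
obtain different sequences. If all these executions access only the first $S$ words, then
they end with at most $2^{Sw}$ different memory contents. Hence $Sw\ge(n-1)(b-1)+qb$.
\end{proof}

If dequeues take at most $\tau$ steps, then a play has at most $\tau$ exchanges, and the
proof uses only executions with $O(n\tau+q)$ operations. So the bound also applies to
algorithms, such as ours, whose words need only be wide enough to count the operations performed.

\appendix

\section{The sequential work of the coordinator}\label{sequential}

\begin{lemma}\label{reshape}
Suppose we are given $m$ bundles with at most $n$ tokens in total, and a list of $m'$
powers of two with the same total. Then the tokens can be rearranged into bundles of the
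listed sizes with $O(m+m'+L)$ moves and as many words of working memory.
\end{lemma}

\begin{proof}
Bucket the bundles and the listed sizes by rank. For $r=0,\dots,L-1$, link bundles of rank
$r$ in pairs until at most one remains. This takes at most $m$ links and leaves bundles of
distinct ranks. Then, for $r=L,\dots,0$, assign a bundle of rank $r$ to each listed size
$2^r$, and split all other bundles of rank $r$.

When rank $r$ is reached, the unassigned bundles and the unmet sizes have equal totals, and
the bundles of rank below $r$ hold fewer than $2^r$ tokens altogether. So there are enough
bundles of rank $r$, and none is left over when $r=0$. Each split adds a bundle and we end
with $m'$ bundles, so there are at most $m'$ splits.
\end{proof}

The tokens in the store occupy consecutive integer positions $[H,T)$, where initially
$H=T=0$. A \emph{block} is an interval $[i2^r,(i+1)2^r)$ with $0\le r\le L$. It is
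\emph{small} if $r<L$. The two halves of a block are \emph{buddies}. A partition of an
interval into blocks is \emph{reduced} if no two of its members are buddies. The store is a
doubly linked list with one bundle for each member of a reduced partition of $[H,T)$, in
order. The list pointers and the rank are kept in the first record of each bundle.

\begin{lemma}\label{blocks}
A reduced partition of an interval $[H,T)$ has at most $2L$ small members.
\end{lemma}

\begin{proof}
Let $B$ be a small member, and suppose that its buddy $B'$ lies in $[H,T)$. Blocks are
nested or disjoint, so $B'$ is a union of members, and it is not itself a member.
A smallest member inside $B'$ then has its buddy as a member, a contradiction.
So the block $B\cup B'$ contains $H-1$ or $T$. For each size there are at most two such
blocks, and each has at most one half inside $[H,T)$. Thus each of the $L$ small sizes
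occurs at most twice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{seq}]
\emph{Phase 2.} Let $\alpha\le n$ be the number of $\pr{Put}$ tokens. Partition
$[T,T+\alpha)$ from left to right, always taking the largest block that fits.
This partition is reduced, so it has at most $2L+1$ members. Use Lemma~\ref{reshape} to
form bundles of these sizes, and append them one at a time. After each, link the last two
bundles of the store for as long as their blocks are buddies. This keeps the partition
reduced and preserves the order of the tokens. Each link lowers the number of small
members. At most $2L$ were present and at most $2L$ are appended, so there are at most $4L$ links.

\emph{Phase 3.} Let $e'$ be the number of tokens still to be removed, initially $e\le n$.
While $e'>0$, detach the first bundle if its size is at most $e'$, and otherwise replace it
by its two halves. By Lemma~\ref{blocks}, at most $2L+1$ bundles are detached before the
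first split. Each split is followed by at most one detachment, after which the first bundle
is half as large as the one split and still has more than $e'$ tokens. So there are at most
$L$ splits and $L$ further detachments. The first half of a split bundle is always detached
or split again, so the partition ends reduced. The numeric gifts are given by the binary
representation of $\beta-e$.

\emph{Phase 4.} There are $O(L)$ gifts of total size $\beta$, so Lemma~\ref{reshape} applies.
\end{proof}

\section{Two variants of the algorithm}\label{variants}

\begin{corollary}
Theorem~\ref{main} also holds for double-ended queues, and hence for stacks.
\end{corollary}

\begin{proof}
Give $\Main$ four networks, one for each type of operation, and allow negative positions.
The reflection $i\mapsto-1-i$ preserves blocks and buddies. So the procedures of
Appendix~\ref{sequential} have mirror images that insert at the left and remove at the
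right in $O(L)$ moves. In each round the coordinator performs Phase 2 for each end, and
then Phases 3 and 4 for each end. We linearize the four batches in that order. Within a
batch, insertions are ordered from the inside outward, and removals from the outside
inward, followed by those that are assigned numbers. The rest of the proof is unchanged.
\end{proof}

The second variant adds a fast path, following the general approach of~\cite{KP12}.

\begin{corollary}
There is a queue that satisfies Theorem~\ref{main} and takes $O(M)$ steps in total in
every execution of $M$ operations in which no two operations overlap.
\end{corollary}

\begin{proof}
Add a versioned word $\fld{fast}$, initially empty, to each network, and a counter
$\fld{bell}$ to each record queue. After creating its token, $\pr{Submit}$ reads
$\fld{fast}$ and, if it is empty, tries once to install the token there by CAS.
If this succeeds, it runs the coordinator and returns. Otherwise it proceeds as before,
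except that after its loop it reads a value $j$ from $\fld{bell}$ and performs
$\pr{CAS}(\fld{bell},j,j+1)$.

A coordinator round first reads $\fld{bell}$, and performs Phase 1 only if the value has
changed since the previous read (or, in the first round, since initialization).
It then takes the token in each nonempty $\fld{fast}$ word as a bundle of rank $0$ and
empties the word; no one else changes a nonempty $\fld{fast}$ word.
It skips the rearrangement of Lemma~\ref{reshape} for batches of at most one token.

Lemma~\ref{submit} is immediate for the fast path. For the slow path, the first round that
reads a value greater than $j$ starts after the loop has ended and performs Phase 1.
It is no later than the round contained in the final $\pr{Run}$, so the proof of
Lemma~\ref{submit} applies to it. The other proofs are unchanged.

If no operations overlap, every call takes the fast path and every round handles at most
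one token. A call then costs $O(1)$ steps, plus $O(1)$ for each link or split in the store.
A block is formed by a link only when its last position is appended, and $[0,T)$ contains
at most $T\le M$ blocks of size greater than one. So each store performs at most $M$ links.
All its bundles arrive with rank $0$, so it performs at most as many splits.
\end{proof}

\end{document}
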